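# Algorithmic Computability of the Capacity of Finitely Specified Gaussian Channels: A Universal Source of Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the band-limited additive colored Gaussian noise (ACGN) channel can be a non-computable number. The known examples are specified by a program for the noise spectrum and rely on a spectral null. Here the noise is instead generated by an unbounded, lossless, periodic mesh of delay lines, specified by one rational orthogonal matrix. It is shown that one fixed mesh filling a quadrant is universal. Every upper semicomputable function with values in $[0,1)$ is, almost everywhere, the spectrum of the thermal noise at some point of its edge. Among functions into $[0,1)$ with a computable modulus of continuity, no others occur.

When the channel noise consists of a positive white floor, the thermal noise of a mesh, and white noise filtered by a mesh, the capacities are exactly the positive differences of two left-computable numbers. In particular, one such channel has neither a computable achievability bound nor a computable converse that is asymptotically sharp, and no computable sequence of codes attains its capacity. In contrast, for meshes filling a half-plane and a positive noise floor, a single algorithm computes the capacity.

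## I. Introduction

A communication link is designed from a blueprint, which lists the components, their values and their connections. From the blueprint, a digital computer derives a channel model and then a capacity, against which codes are measured. For discrete memoryless channels the last step is carried out by the Blahut–Arimoto algorithm [1], [2]. For the band-limited ACGN channel it is carried out by water filling [3]–[5].

Such computations can fail. No algorithm computes the capacity of all finite-state channels [6], [7], and a computable compound channel can have a non-computable capacity [8]. Boche, Grigorescu, Schaefer and Poor [9] asked for the simplest channel with this defect. They constructed a computable continuous noise spectrum whose water-filling capacity is not a computable number. They later showed that smooth positive spectra can have capacities that are computationally hard [10].

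The example in [9] has three limitations. Its spectrum is an infinite series that enumerates a non-recursive set, so it is given by a program rather than by component values. It needs a spectral null, and any positive rational noise floor makes its capacity computable. Finally, only the converse fails, since its capacity can be approached from below. This leaves a basic question open: *Can a point-to-point Gaussian channel have a non-computable capacity when its noise comes from a passive linear system with a finite rational blueprint?*

The closest result we know is [11]. It shows that the capacities of finite Gaussian relay networks with rational gains are exactly the non-negative left-computable numbers. That result concerns coding at intermediate nodes and does not apply to a link governed by water filling.

We answer the question for periodic meshes of delay lines, the structures used in wave digital filtering [12]. A finite mesh has a rational spectrum, so we let one lossless cell repeat without end. This extends the semi-infinite line that is the textbook model of a noisy resistor. We prove the following.

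1. One fixed mesh on a quadrant generates every upper semicomputable spectrum with values in $[0,1)$ as thermal noise. Only the position of the terminal changes. Up to scale, this includes every computable continuous spectrum, and hence the examples of [9] and [10].
2. With a positive noise floor, the capacities of mesh channels are exactly the positive weakly computable numbers. This class is strictly larger than the class of positive left-computable numbers, which contains the finite positive capacities in [9] and [11]. Achievability and converse can therefore both fail for one channel.
3. On a quadrant, the capacity cannot be approximated within any fixed additive error or factor. On a half-plane with a positive noise floor, it can be computed to any precision.

Several ideas are borrowed. Undecidability in homogeneous media is known for random walks in an orthant [13] and for spin lattices [14]. A classification of the numbers arising from finite local rules was given for subshifts in [15]. Our reversible counter program follows Minsky [16] and Morita [17], and the lattice factorization of lossless filters is classical [18]. Prescribing a boundary modulus by corrections of ever higher frequency comes from the constructions of inner functions by Aleksandrov [19] and Løw [20]. The contrast between half-plane and quadrant is familiar from lattice path counting [21], [22].

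The new step is an exact synthesis of a prescribed spectrum from finitely many types of lossless components. It works however long the embedded computation takes.

Section II introduces the channel model, and Section III the computability framework. Section IV proves the universality theorem. Section V treats the capacity, and Section VI discusses the scope of the results.

## II. Gaussian Channels with Mesh Noise

After sampling at the Nyquist rate, the band-limited ACGN channel is
$$Y_t=X_t+Z_t .$$
Here $Z$ is a stationary zero-mean Gaussian process with a bounded power spectral density (p.s.d.) $N(\theta)$, $\theta\in[-\pi,\pi]$. The frequency $f\in[0,B]$ corresponds to $\theta=\pi f/B$. We identify functions on $[0,\pi]$ with their even extensions. Integrals and norms refer to the measure $d\theta/2\pi$. Every codeword of length $n$ has energy at most $nP$, where $P>0$ is rational.

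**Theorem 1** ([3]–[5]). *The capacity in nats per sample is*
$$C(N,P)=\sup\Big\{\tfrac12\int\ln\Big(1+\frac pN\Big):\ p\ge0,\ \int p\le P\Big\}.\tag{1}$$

The value may be infinite if $N$ is not bounded away from zero.

We now describe the noise source. Let $\mathbb N=\{0,1,\dots\}$, and let $\Lambda$ be the quadrant $\mathbb N^2$ or the half-plane $\mathbb Z\times\mathbb N$. A *port* is a triple $(c,s,i)$ consisting of a cell $c\in\Lambda$, a direction $s\in\{0,\pm\mathbf e_1,\pm\mathbf e_2\}$ and an index $i\in\{1,\dots,d\}$.

In each time step, every cell maps its $5d$ incoming waves to $5d$ outgoing waves by the same orthogonal matrix $A$. The wave leaving through $(c,s,i)$ arrives one step later at
$$J(c,s,i)=\begin{cases}(c+s,-s,i)&\text{if }c+s\in\Lambda,\\ (c,s,i)&\text{otherwise.}\end{cases}$$
Thus the edges of $\Lambda$ reflect, and the ports with $s=0$ are one-step registers. The map $J$ is an involution, and $U=JA$ is an orthogonal operator on square-summable wave fields.

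**Definition 1.** A *mesh* $(A,k)$ on $\Lambda$ consists of a rational orthogonal matrix $A$ of size $5d$ and a number $k\in\mathbb N$. Its *terminal* is the boundary port $o=((k,0),-\mathbf e_2,1)$. There the outgoing wave is removed as the output $y_t$ and replaced by the next input:
$$y_t=\langle\delta_o,U\psi_t\rangle,\qquad \psi_{t+1}=U\psi_t+(x_{t+1}-y_t)\delta_o,\qquad \psi_0(o)=x_0 .$$
Here $\psi_t$ is the field of incoming waves and $\delta_o$ is the unit vector at $o$.

Let $\Pi$ be the projection that deletes the coordinate $o$. The impulse response and the transfer function are
$$h_t=\langle\delta_o,U(\Pi U)^t\delta_o\rangle,\qquad H(z)=\sum_{t\ge0}h_tz^t .\tag{2}$$
Each $h_t$ is a rational number that can be computed from $(A,k,t)$. For a mesh started at rest, energy conservation gives $\sum y_t^2\le\sum x_t^2$. Hence $|H|\le1$ in the unit disc, and $H$ has radial limits almost everywhere (a.e.) on the circle.

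A mesh produces noise in two ways. Driven by unit white noise, it has the stationary output p.s.d. $|H|^2$. It also emits *thermal noise*, which is obtained by setting $x=0$ and letting all other initial waves be independent standard Gaussians.

To find the thermal spectrum, suppose first that the $x_t$ are independent standard Gaussians as well. Orthogonality of $U$ then shows by induction that the $y_t$ are independent standard Gaussians. Subtracting the contribution of $x$ leaves the thermal covariance
$$\mathbb E[y_sy_t]=\mathbf 1_{\{s=t\}}-\sum_{j=0}^{\min(s,t)}h_{s-j}h_{t-j}.$$
The thermal noise therefore converges to the stationary process with p.s.d. $1-|H|^2$. This is the usual law for passive networks [23].

**Definition 2.** A *mesh channel* on $\Lambda$ is an ACGN channel with
$$N=\sigma^2+\alpha\,(1-|H_1|^2)+\beta\,|H_2|^2,\tag{3}$$
where $\sigma^2,\alpha,\beta\ge0$ are rational and $H_1,H_2$ are transfer functions of meshes on $\Lambda$.

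The three independent terms are a white floor, thermal noise and filtered interference. The whole channel is specified by finitely many rational numbers. We ask three questions.

**Question 1:** *Which spectra can a mesh generate?*

**Question 2:** *Which numbers are capacities of mesh channels, and can these capacities be attained by algorithmically constructed codes?*

**Question 3:** *Is there an algorithm that approximates the capacity from the specification of the channel?*

## III. Computability Framework

We use the standard notions of computable real numbers, computable continuous functions, and computable sequences of these [24]. Integrals, maxima and minima of computable continuous functions over computable compact intervals are computable. In particular, if a strict inequality between two such functions holds everywhere, it can be verified in finite time.

**Definition 3.** A real number is *left-computable* if it is the limit of a non-decreasing computable sequence of reals. It is *right-computable* if its negative is left-computable. It is *weakly computable* if it is the difference of two left-computable numbers.

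A capacity is left-computable exactly when it has a computable sequence of asymptotically sharp lower bounds. The same holds for right-computability and upper bounds.

A number is weakly computable exactly when it is the limit of a computable sequence $(c_n)$ with $\sum|c_{n+1}-c_n|<\infty$. To see this, separate the positive and negative parts of the increments. There are weakly computable numbers that are neither left- nor right-computable [25].

**Definition 4.** A function $N$ on $[0,\pi]$ is *upper semicomputable* if it is the pointwise limit of a non-increasing computable sequence of computable continuous functions. It has a *computable modulus of continuity* if there is a computable sequence of rationals $\kappa_l>0$ such that $|\theta-\theta'|\le\kappa_l$ implies $|N(\theta)-N(\theta')|\le2^{-l}$.

Computable continuous functions and right-computable constants are upper semicomputable. Every Hölder continuous function has a computable modulus of continuity.

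Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. We will use Kleene's recursion theorem [26]: for every partial computable function $\chi(g,n)$ there is an index $g$ with $\varphi_g=\chi(g,\cdot)$.

**Lemma 1.** *Let $\sigma^2>0$ be rational. On the bounded measurable functions $N\ge\sigma^2$ on the circle, the functional (1) is convex, non-increasing and invariant under rotations. It satisfies*
$$|C(N,P)-C(N',P)|\le\frac{\|N-N'\|_1}{2\sigma^2}.\tag{4}$$
*Hence $C(N,P)$ can be computed from any procedure that approximates $N$ in $L^1$, to prescribed accuracy, by step functions.*

*Proof.* For fixed $p\ge0$, the function $N\mapsto\ln(1+p/N)$ is convex, with derivative in $[-1/\sigma^2,0]$. Integrating and taking the supremum over $p$ gives convexity, monotonicity and (4). Rotation invariance is clear. For a step function, (1) is the maximum of a computable function over a finite-dimensional simplex. ∎

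## IV. Noise Spectra of Quadrant Meshes

In this section we address Question 1.

**Theorem 2.** *There is an orthogonal matrix $A_*$ with entries in $\{0,1,\frac35,\pm\frac45\}$ for which the following holds.*

*(a) For every upper semicomputable $N:[0,\pi]\to[0,1)$ there is a $k$ such that the quadrant mesh $(A_*,k)$ satisfies $1-|H|^2=N$ a.e.*

*(b) Conversely, if $N$ has a computable modulus of continuity and equals $1-|H|^2$ a.e. for some mesh, then $N$ is upper semicomputable.*

*Proof.* We treat the two coordinates of a cell as counters. The run of a program then traces a cable through the quadrant, along which the program places frequency-selective mirrors. The distances between the mirrors depend on the running time and cannot be prescribed. We therefore choose each mirror so that it is useful whatever its phase turns out to be.

**Step 1: A reversible program with two counters.** A *switch* on a counter $n\in\mathbb N$ has two entries, *inc* and *dec*, and two exits, *up* and *down*. It acts by
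$$(\textit{inc},n)\mapsto(\textit{up},n+1),\qquad(\textit{dec},n+1)\mapsto(\textit{down},n),\qquad(\textit{dec},0)\mapsto(\textit{up},0).$$
This map is a bijection. A *wired program* consists of finitely many switches and of wires from exits to entries. Each exit and each entry lies on at most one wire.

For $q\ge1$ we define two modules acting on a pair of counters.

- $\mathrm{PUSH}_q$ has switches $\mu_0,\dots,\mu_{q-1}$ on the second counter and $\tau$ on the first. Wire *up* of $\mu_j$ to *inc* of $\mu_{j-1}$ for $j\ge1$. Wire *up* of $\mu_0$ to *dec* of $\tau$, and *down* of $\tau$ to *inc* of $\mu_{q-1}$. Entry $j$ of the module is *dec* of $\mu_j$. Entered there with values $(m,0)$, the module is left at *up* of $\tau$ with values $(0,qm+j)$.
- $\mathrm{POP}_q$ has a switch $\mu$ on the second counter and $\tau_0,\dots,\tau_{q-1}$ on the first. Wire *up* of $\mu$ to *dec* of $\tau_0$. Wire *down* of $\tau_j$ to *dec* of $\tau_{j+1}$ for $j<q-1$, and *down* of $\tau_{q-1}$ to *inc* of $\mu$. Exit $j$ of the module is *up* of $\tau_j$. Entered at *dec* of $\mu$ with values $(qm+j,0)$, $0\le j<q$, the module is left at exit $j$ with values $(0,m)$.

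To each exit of these modules we append a copy of $\mathrm{PUSH}_1$ with the counters interchanged. From now on, both modules thus return their result in the first counter and leave the second at zero.

Identify the residues modulo $5$ with five letters $\mathsf I,\mathsf R,\mathsf D,\mathsf B,\mathsf E$, and read the values of $\varphi_g$ as letters. Counter machines are universal [16]. So there is a flow chart of increments and test-and-decrement instructions with the following behavior. Started with $g$ in its first counter and zero in the others, it computes $\varphi_g(0),\varphi_g(1),\dots$ in turn. After each value it passes along one arrow marked with that letter, and it passes no other marked arrows.

Each instruction is a switch with one entry in use. Whenever $q\ge2$ arrows lead to the same instruction, we route them through the $q$ entries of a copy of $\mathrm{PUSH}_q$ acting on two additional counters. This yields a wired program that passes the same sequence of marks.

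Next, encode its counter values $n_1,n_2,\dots$ as the single number $2^{n_1}3^{n_2}\cdots$. Replace each switch on the counter belonging to the prime $q$ by one $\mathrm{POP}_q$ and one $\mathrm{PUSH}_q$, connected as follows:

- *dec* is the entry of $\mathrm{POP}_q$, and *down* is its exit $0$;
- *inc* is entry $0$ of $\mathrm{PUSH}_q$, and *up* is its exit;
- for $j\ne0$, exit $j$ of $\mathrm{POP}_q$ is wired to entry $j$ of $\mathrm{PUSH}_q$.

This reproduces the action of the switch. We obtain a fixed wired program with two counters. Started with the values $(2^g,0)$, it passes wires marked $\varphi_g(0),\varphi_g(1),\dots$. We let its start wire begin at the exit *up* of an extra switch on the second counter, whose entries are not wired.

A *configuration* consists of the two counter values and the current wire. The step map on configurations is injective, and the initial configuration has no predecessor. Hence no configuration occurs twice in a run. Number the configurations of the run $0,1,2,\dots$, and let $T(g,n)$ be the number of the one that carries the mark $\varphi_g(n)$. The function $T$ is partial computable. It is defined whenever $\varphi_g(0),\dots,\varphi_g(n)$ are defined.

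**Step 2: The matrix $A_*$.** Represent a switch on counter $j$ by an index $i$. Its entries *inc* and *dec* are the outgoing ports $(\mathbf e_j,i)$ and $(-\mathbf e_j,i)$. Its exits *up* and *down* are the incoming ports $(-\mathbf e_j,i)$ and $(\mathbf e_j,i)$. On the quadrant, $J$ performs exactly the action of the switch.

Give every switch four indices, called the *rails* $f_1,f_2,b_1,b_2$, and give every wire a register. For each wire, $A_*$ has a $5\times5$ block:

- its inputs are the incoming $f$-waves at the start of the wire, the incoming $b$-waves at its end, and the register;
- its outputs are the outgoing $f$-waves at the end of the wire, the outgoing $b$-waves at its start, and the register.

The block depends on the mark of the wire, as in the table below. Rails and registers that are not mentioned pass unchanged.

| Mark | Action (incoming $\to$ outgoing) |
|---|---|
| none, or $\mathsf I$ | identity |
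| $\mathsf R$ | $(f_1,f_2)^T$ is multiplied by $R=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}$ |
| $\mathsf D$ | $f_2\to$ register, register $\to f_2$ |
| $\mathsf B$ | $f_2\to b_2$, $b_2\to f_2$ |
| $\mathsf E$ | $f_1\to b_1$, $f_2\to f_1$, $b_1\to b_2$, $b_2\to f_2$ |

For the extra start switch, we use the index $1$ for both $f_1$ and $b_1$, and one further index for both $f_2$ and $b_2$. This causes no conflict, because its entries are not wired. Different wires use disjoint sets of incoming ports and disjoint sets of outgoing ports. Matching the unused ports by any bijection completes the orthogonal matrix $A_*$.

Now take $k=2^g$. The $f$-waves travel forward along the run. Since $J$ is an involution, the $b$-waves travel backward along it. Since no configuration repeats, different steps of the run use different blocks. Seen from its terminal, the mesh is therefore a semi-infinite four-rail cable.

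The nodes of the cable are the configurations, and adjacent nodes are joined by unit delays. Node $T(g,n)$ acts by the letter $\varphi_g(n)$, and all other nodes act by the identity. At node $0$, the input enters on $f_1$ and the output leaves on $b_1$, while $b_2$ is reflected into $f_2$.

**Step 3: Mirrors.** A *mirror* is a string $\mathsf Bw\mathsf E$, where $w$ is a word in $\mathsf R$ and $\mathsf D$. We only use letter sequences made of mirrors and copies of $\mathsf I$. Outside the mirrors, the rails $f_2,b_2$ then form closed loops that the input never excites.

Apart from a common delay, $w$ acts on $(f_1,f_2)^T$ by a matrix $Q(z)$. This matrix is a product of factors $R$ and $D=\operatorname{diag}(1,z)$, and every such product occurs.

Let $\ell$ be the distance between the nodes $\mathsf B$ and $\mathsf E$. A wave arriving at $\mathsf E$ on $b_1$ travels back to $\mathsf B$ on $b_2$ and enters $w$ on $f_2$. So the mirror maps its incoming pair ($f_1$ at $\mathsf B$, $b_1$ at $\mathsf E$) to its outgoing pair ($b_1$ at $\mathsf B$, $f_1$ at $\mathsf E$) by
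$$S=\operatorname{diag}(z^{2\ell},z^{\ell})\;Q(z)\;\operatorname{diag}(1,z^\ell).$$
If the cable behind $\mathsf E$ has the reflection coefficient $\lambda$, the reflection coefficient at $\mathsf B$ is
$$S_{11}+\frac{S_{12}S_{21}\lambda}{1-S_{22}\lambda}=\frac{S_{11}-\lambda\det S}{1-S_{22}\lambda}.\tag{5}$$
For $|z|=1$ the matrix $S$ is unitary, so $S_{22}=\overline{S_{11}}\det S$. If $|Q_{11}|<1$ on the circle, then (5) is an automorphism of the unit disc in the variable $\lambda$. The same is true for a plain stretch of length $m$, which multiplies $\lambda$ by $z^{2m}$.

Assume that all mirrors satisfy $|Q_{11}|<1$ on the circle. Let $G_j$ be the transfer function of the cable with only the first $j$ mirrors, so that $G_0=0$. By (5) and the maximum principle, $G_j$ is a rational function without poles in the closed disc. Its coefficients are rational and can be computed from the first $j$ mirrors and their positions.

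Let $Q$ belong to mirror $j+1$, and fix $z$ on the circle. The values $G_j(z)$ and $G_{j+1}(z)$ are the images, under one disc automorphism, of $0$ and of a point of modulus $|Q_{11}(z)|$. Automorphisms preserve the pseudo-hyperbolic distance. Hence, whatever the position of the new mirror,
$$|G_{j+1}-G_j|=|Q_{11}|\,\big|1-\overline{G_j}\,G_{j+1}\big|\qquad\text{on the circle.}\tag{6}$$

**Step 4: Choice of one mirror.** Let $\Delta$ be an even, computable continuous function with $0<\Delta\le1$. We claim that an algorithm finds a word $w$ with
$$\Delta/4<|Q_{11}|<\Delta/2\qquad\text{on the circle.}\tag{7}$$
Condition (7) can be verified in finite time when it holds. We can therefore test all words in parallel, and it suffices to prove existence.

Approximate $(3\Delta/8)^2$ uniformly by a cosine polynomial. By the Fejér–Riesz theorem, there are real polynomials $p_1,p_2$ with $\Delta/4<|p_1|<\Delta/2$ and $|p_1|^2+|p_2|^2=1$ on the circle.

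Write $(p_1,p_2)^T=\sum_{t=0}^nv_tz^t$ with $v_n\ne0$. If $n\ge1$, the coefficient of $z^n$ in $|p_1|^2+|p_2|^2$ gives $\langle v_0,v_n\rangle=0$. Apply a rotation that takes $v_n$ to the second axis, and hence $v_0$ to the first. Multiplication by $D^{-1}$ then yields a polynomial vector of lower degree, again of norm one on the circle.

By induction, $(p_1,p_2)^T$ is the first column of a product of rotations and factors $D$. The powers of $R$ are dense among the rotations, because $(3+4\mathrm i)/5$ is not a root of unity. Replacing each rotation by a sufficiently close power of $R$ gives (7).

**Step 5: Proof of (a).** Let $N_j\downarrow N$ as in Definition 4. The function $N$ is upper semicontinuous and less than $1$. So $N\le1-\varepsilon$ for some rational $\varepsilon>0$. Put
$$r_j=\sqrt{\max(\varepsilon,1-N_j)} .$$
Then $0<r_j\le1$ and $r_j\uparrow\sqrt{1-N}$.

We emit letters in stages $j=0,1,\dots$, maintaining the inequality $|G_j|<r_j$ on the circle. Stage $j$ proceeds as follows.

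1. Compute $G_j$ from the letters already emitted and their positions.
2. Find $n_j\ge j$ such that the Taylor coefficients of $G_j$ of index at least $n_j$ have $\ell^2$-norm below $2^{-j}$. This is possible because $\|G_j\|_2$ is computable.
3. Find a word $w$ satisfying (7) for $\Delta_j=r_j-|G_j|$.
4. Emit $n_j$ copies of $\mathsf I$, followed by $\mathsf Bw\mathsf E$.

We have $\Delta_j\le1-|G_j|\le|1-\overline{G_j}G_{j+1}|\le2$. So (6) and (7) give
$$\Delta_j^2/4\le|G_{j+1}-G_j|<\Delta_j .\tag{8}$$
The upper bound implies $|G_{j+1}|<r_j\le r_{j+1}$, as required.

This procedure refers to the positions of its own letters. To make that precise, let $\chi(g,n)$ be the $n$th letter emitted when the positions are taken to be $T(g,0),T(g,1),\dots$. The function $\chi$ is partial computable, and it calls $T(g,n')$ only for $n'<n$.

By the recursion theorem, choose $g$ with $\varphi_g=\chi(g,\cdot)$. Suppose that $\varphi_g(0),\dots,\varphi_g(n-1)$ are defined. Then the required values of $T$ are defined and are the true positions of these letters. All searches in the procedure terminate, so $\varphi_g(n)$ is defined. By induction, the mesh $(A_*,2^g)$ contains exactly the mirrors described above. Let $H$ be its transfer function.

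Mirror $j+1$ begins at distance at least $n_j$ from the terminal. Hence $H$ and $G_j$ have the same coefficients of index below $n_j$, and
$$\|H-G_j\|_2\le2^{-j}+\Big(\sum_{t\ge n_j}h_t^2\Big)^{1/2}\longrightarrow0 .$$
In particular, $\|G_{j+1}-G_j\|_2\to0$. The lower bound in (8) now shows that $r_j-|G_j|\to0$ in measure. Therefore $|H|=\sqrt{1-N}$ a.e.

**Step 6: Proof of (b).** Let $K_\rho$ be the Poisson kernel. Since $H$ is the Poisson integral of its boundary values, Jensen's inequality gives
$$|H(\rho e^{\mathrm i\theta})|^2\le(K_\rho*|H|^2)(\theta).\tag{9}$$
From the modulus of continuity we can compute rationals $\rho_n\uparrow1$ with $\|K_{\rho_n}*N-N\|_\infty\le2^{-n}$. Define
$$N_j(\theta)=\min_{n,l\le j}\ \min_{|\theta'-\theta|\le\kappa_l}\Big(1-|H(\rho_ne^{\mathrm i\theta'})|^2+2^{-n}+2^{-l}\Big).$$
This is a non-increasing computable sequence of computable continuous functions. By (9), $N_j\ge N$.

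For every $\theta$ and $l$ there is a point $\theta'$ within $\kappa_l$ of $\theta$ at which $1-|H|^2$ has the radial limit $N(\theta')$. Thus $\lim_jN_j(\theta)\le N(\theta)+2^{1-l}$ for all $l$. So $N_j\downarrow N$ everywhere. ∎

**Remark 1.** Let $N\ge0$ be any computable continuous p.s.d., and let $\alpha>\max N$ be rational. Theorem 2, applied to $N/\alpha$, shows that $N$ has the form (3) with $\sigma=\beta=0$. Nulls of any order are allowed. The channels of [9] and [10] are therefore mesh channels, all with the same matrix $A_*$.

**Remark 2.** Only the modulus of $H$ is prescribed. The phase absorbs the running time of the computation, and it has no effect on the law of the stationary Gaussian noise.

## V. Computability of the Mesh Channel Capacity

We begin with Question 2.

**Theorem 3.** *Fix a rational $P>0$, and consider mesh channels on the quadrant.*

*(a) The finite capacities of the channels with $\beta=0$ are exactly the positive left-computable numbers.*

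*(b) The capacities of the channels with $\sigma>0$ are exactly the positive weakly computable numbers.*

*In both cases, every such number is attained with $\sigma>0$, with the matrix $A_*$, and with a p.s.d. that is constant a.e.*

*Proof.* All capacities are positive, since $N$ is bounded. Let $\sigma>0$. For measurable functions $u,v$ from the circle to $[0,1]$, put
$$E(u,v)=C\big(\sigma^2+\alpha(1-u)+\beta v,\,P\big)+\frac{\beta}{2\sigma^2}\int v .$$
By Lemma 1, $E$ is convex, continuous in $L^1$, and invariant under simultaneous rotations. It is non-decreasing in $u$. By (4), it is also non-decreasing in $v$.

Take $u=|H_1|^2$ and $v=|H_2|^2$. Let $u_\rho,v_\rho$ be the same functions evaluated on the circle of radius $\rho<1$. The pair $(K_\rho*u,K_\rho*v)$ is an average of rotations of $(u,v)$. Monotonicity, (9) and convexity therefore give
$$E(u_\rho,v_\rho)\le E(K_\rho*u,K_\rho*v)\le E(u,v).$$
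As $\rho\to1$, the left side tends to $E(u,v)$ by bounded convergence. By Lemma 1, it is computable uniformly in rational $\rho<1$. So $E(u,v)$ is left-computable.

The number $\int v$ is also left-computable, since it is the sum of the squared Taylor coefficients of $H_2$. Hence
$$C(N,P)=E(u,v)-\frac{\beta}{2\sigma^2}\int v$$
is weakly computable, and it is left-computable if $\beta=0$.

This argument is uniform in $\sigma^2$. For $\sigma=\beta=0$, monotone convergence in (1) gives $C(N,P)=\sup_nC(N+2^{-n},P)$. So the capacity is again left-computable whenever it is finite.

Conversely, let $c>0$ and $V=P/(e^{2c}-1)$. The constant p.s.d. $V$ gives the capacity $c$.

If $c$ is left-computable, then $V$ is right-computable. Choose a rational $\sigma^2>0$ with $V-\sigma^2\in(0,1)$. Theorem 2 provides a mesh with $1-|H_1|^2=V-\sigma^2$ a.e. Taking $\alpha=1$ and $\beta=0$ proves (a).

If $c$ is weakly computable, then so is $V$. Indeed, the map $c\mapsto V$ is computable and Lipschitz near $c$, so it preserves bounded variation of a tail of an approximating sequence. Write $V=a-b$ with $a$ and $b$ left-computable. Choose rationals $q_1,q_2$ such that $a-q_1$ and $q_2-b$ both lie in $(0,\min(1,V/2))$. Then $\sigma^2=q_1-q_2$ is a positive rational. Theorem 2 provides meshes with
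$$1-|H_1|^2=q_2-b,\qquad|H_2|^2=a-q_1\qquad\text{a.e.}$$
With $\alpha=\beta=1$, equation (3) gives $N=V$ a.e. This proves (b). ∎

**Corollary 1.** *For every rational $P>0$ there is a quadrant mesh channel with $\sigma>0$ whose capacity $C$ has the following properties.*

*(a) No computable sequence of lower bounds and no computable sequence of upper bounds converges to $C$.*

*(b) Consider any sequence of codes with blocklengths $n_j\to\infty$, sizes $M_j$, and average error probabilities tending to zero. If the sequence $(n_j,M_j)$ is computable, then $\limsup_j\frac1{n_j}\ln M_j<C$.*

*Proof.* In Theorem 3(b), choose a number that is neither left- nor right-computable. This gives (a).

The channel can be chosen to have white Gaussian noise. For such a channel there is an integer $K$ such that every code with average error probability at most $1/2$ satisfies $\ln M\le nC+K\sqrt n$ [27]. So for a suitable $j_0$,
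$$\sup_{j\ge j_0}\Big(\frac{\ln M_j}{n_j}-\frac K{\sqrt{n_j}}\Big)\le C .$$
The left side is left-computable and $C$ is not. The inequality is therefore strict, which gives (b). ∎

**Remark 3.** In [9], rates tending to the capacity can be computed, but their distance from the capacity cannot. Corollary 1(b) excludes even this kind of convergence. The obstruction is the choice of the rates. Each fixed rate below $C$ is still achieved by ordinary codes.

**Remark 4.** By Lemma 1, a p.s.d. with a positive floor and a non-computable capacity cannot itself be computable. In Theorem 3 the blueprint is finite and the impulse responses are computable and rational. What cannot be computed is how much energy has yet to return from the mesh.

We now turn to Question 3.

**Theorem 4.** *Fix rationals $\sigma^2,\alpha,P>0$ and let $\beta=0$. From a Turing machine one can compute a number $k$ such that the channel with the quadrant mesh $(A_*,k)$ has the capacity*
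$$\tfrac12\ln\Big(1+\frac P{\sigma^2}\Big)\ \text{ if the machine halts},\qquad\tfrac12\ln\Big(1+\frac P{\sigma^2+\alpha}\Big)\ \text{ otherwise.}$$
*Consequently, no algorithm approximates the capacity of all quadrant mesh channels with $\sigma>0$ within a fixed additive error or a fixed factor.*

*Proof.* Emit one letter $\mathsf I$ for each step of the machine. If it halts, emit $\mathsf{BE}$ and then $\mathsf I$ forever. An index $g$ of this sequence can be computed from the machine. Take $k=2^g$.

If the machine does not halt, the cable is plain and $H_1=0$. If it halts, the only mirror has $Q$ equal to the identity and reflects totally. Then $H_1$ is a power of $z$. So $N=\sigma^2+\alpha$ in the first case and $N=\sigma^2$ in the second.

Both the difference and the ratio of the two capacities tend to infinity as $\sigma^2\to0$. An approximation algorithm would thus decide the halting problem. ∎

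The construction uses both edges of the quadrant. With only one edge, the capacity becomes computable.

**Theorem 5.** *There is an algorithm that takes a mesh channel on the half-plane with $\sigma>0$, a rational $P>0$ and $M\in\mathbb N$, and returns a rational number within $2^{-M}$ of the capacity.*

*Proof.* By Lemma 1, it suffices to approximate $|H|^2$ in $L^1$ for a given half-plane mesh. Let
$$F(z)=\sum_{t\ge0}\langle\delta_o,U^t\delta_o\rangle z^t .$$
The coefficients are computable and bounded by one. So $F$ and its derivatives are computable inside the disc. Decomposition at the first return to $o$, as in [28], gives $F=1+zHF$. Hence
$$zH=1-1/F,\qquad|F|\ge\tfrac12 .\tag{10}$$
We will compute a differential equation for $F$.

*An algebraic generating function.* Give the steps $\pm\mathbf e_1$ the weights $\xi^{\pm1}$. Then $U$ is described by four matrices of size $5d$:

- $U_+$ and $U_-$ for the steps one row up and one row down;
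- $U_0(\xi)$ for the steps within a row other than row $0$;
- $U_0'(\xi)$ for the steps within row $0$.

For $\frac12<|\xi|<2$ we have $\|U_\pm\|\le1$ and $\|U_0\|,\|U_0'\|\le2$. Let $W$ be the generating matrix of the paths that start and end in row $1$ and never go below it. Let $W'$ be that of the paths that start and end in row $0$. For $|z|<\frac1{10}$, both series converge to analytic functions of norm at most $\sum_t(4/10)^t<2$. Decomposition by the last step gives
$$W=I+zU_0W+z^2U_-WU_+W,\qquad W'=I+zU_0'W'+z^2U_-WU_+W'.\tag{11}$$
Let $f(\xi,z)$ be the diagonal entry of $W'$ that belongs to the terminal. Then
$$F(z)=\frac1{2\pi\mathrm i}\oint f(\xi,z)\,\frac{d\xi}\xi\tag{12}$$
along any circle $|\xi|=s$ with $\frac12<s<2$.

The right side of the first equation in (11) is a contraction of the ball $\|W\|\le2$ into itself. It therefore determines $W$ within this ball, and the second equation then determines $W'$. So for real $\xi\in(\frac12,2)$ and real $|z|<\frac1{10}$, the graph of $f$ is defined by an explicit first-order formula over the reals.

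Eliminate the quantifiers [29]. The graph has empty interior, so the product of the non-zero polynomials in the resulting formula vanishes on it. Factor this product over $\mathbb Q$. Up to a scalar, exactly one irreducible factor vanishes at $(\xi,z,f)$ identically. The others can be discarded by expanding $f$ in powers of $z$. We thus obtain the minimal polynomial of $f$, and can calculate and differentiate in the field $\mathbb K=\mathbb Q(\xi,z)[f]$.

*A differential equation.* Algebraic functions of two variables have telescopers [30]. That is, there are a non-zero operator $L=\sum_{j=0}^mc_j(z)\partial_z^j$, with $c_j\in\mathbb Q[z]$ and $c_m\ne0$, and an element $\Gamma\in\mathbb K$ such that
$$L(f/\xi)=\partial_\xi\Gamma .$$
This identity can be tested in $\mathbb K$, so such a pair can be found by enumeration.

Write $\Gamma$ as a polynomial in $\xi,z,f$ divided by a non-zero polynomial in $\xi,z$. For all small $z$ with finitely many exceptions, some circle $|\xi|=s$ in the annulus avoids the zeros of the denominator. Integrating along it and using (12) gives $LF=0$. By analyticity, this holds in the whole disc.

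*Boundary values.* The zeros of $c_m$ are algebraic numbers that we can locate. Choose a rational $\rho\in(0,1)$ such that none of them has modulus in $[\rho,1)$. Remove from the unit circle finitely many open arcs, of arbitrarily small total length, that cover the zeros on it.

For the remaining angles $\theta$, the equation $LF=0$ is non-singular on the radial segment from $\rho e^{\mathrm i\theta}$ to $e^{\mathrm i\theta}$. Its initial values at $\rho e^{\mathrm i\theta}$ are computable. Numerical integration of this linear equation yields $F(e^{\mathrm i\theta})$ to any precision, uniformly in these $\theta$. By (10), it yields $|H|^2$ as well. On the removed arcs we have $0\le|H|^2\le1$. This gives the required approximation in $L^1$. ∎

## VI. Discussion

Computable spectra were introduced into the study of Gaussian channels as a mathematical model of what can be given to a computer. Theorem 2 shows that, up to scale, every computable continuous spectrum is also the thermal noise spectrum of one periodic medium. That medium consists of delay lines and one type of coupler. Requiring a passive, linear, time-invariant source with a finite rational blueprint therefore excludes none of the examples in [9] and [10].

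Such a blueprint can in fact behave worse than a program for the spectrum. A noise floor no longer restores computability, and achievability can fail together with the converse. In the presence of a floor, Theorems 3–5 separate two geometries. A half-plane always permits the computation of the capacity, while a quadrant produces every positive weakly computable number.

The negative results require an unbounded and exactly lossless medium. A finite mesh has a rational transfer function. A rational attenuation $\rho<1$ per step replaces $H(z)$ by $H(\rho z)$. In both cases, Lemma 1 makes the capacity computable when $\sigma>0$. For the channels of Theorem 3 with non-computable capacity, the capacities of the attenuated versions converge as $\rho\to1$, but not at a computable rate.

We have not tried to minimize the size of $A_*$. We also do not determine which capacities occur when $\sigma=0$ and $\beta>0$.
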